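\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dK}{d_K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\GL}{GL}
\title{Small powers of finite metrics in information distance, and undecidability at diameter three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For every metric $d$ on $n\ge4$ points and every $0<\alpha\le c/\log\log n$, we show that $d^\alpha$ scale-embeds into algorithmic information distance. Here $c$ is an absolute constant. There is no multiplicative distortion, and the additive error is independent of the scale for strings and logarithmic for prefixes of fixed sequences. Embedding through Euclidean space or $\ell_1$ gives only exponents of order $1/n$. For planar metrics and for metrics with bounded doubling constant, our exponent does not depend on $n$. The embeddings come from linear subspaces, and among embeddings of this kind the order $1/\log\log n$ is optimal. We also prove that no algorithm decides whether a bipartite graph of diameter three scale-embeds, although every graph of diameter two does. Likewise, embeddability is undecidable for rational metrics with nonzero distances in $[1,2+\varepsilon]$, for every $\varepsilon>0$, although all finite metrics with nonzero distances in $[1,2]$ embed.
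\end{abstract}

\section{Introduction}
The information distance $\dK$ of Bennett, G\'acs, Li, Vit\'anyi and Zurek~\cite{bennett} compares two strings by the lengths of the shortest programs that compute each from the other. Hutter~\cite{hutter} asked which geometries occur in this distance at large scales. His Open Problem 12 seeks broad classes of metric spaces all of whose members scale-embed.

Hutter embedded finite subsets of $\ell_1$ and of Euclidean space, as well as the graph $K_{3,3}$. He also showed by linear programming that $K_{3,3}$ with one edge removed does not embed~\cite[Proposition 31]{hutter}. Hou~\cite{hou} embedded every complete bipartite graph, that is, every bipartite graph of diameter at most two, and deduced that no positive power of $\dK$ is Euclidean.

We study powers in the other direction and ask how far an arbitrary finite metric must be flattened before it embeds. Every metric on $n$ points has a Euclidean power with exponent of order $1/n$~\cite{deza}, and this power embeds by Hutter's theorem. Complete bipartite graphs show that the order $1/n$ cannot be improved for Euclidean space~\cite[Section 4]{hou}. The same follows for $\ell_1$, whose square root is Euclidean. We prove that information distance admits exponents of order $1/\log\log n$, and exponents independent of $n$ for planar and doubling metrics (Theorem~\ref{thm:power} and Corollary~\ref{cor:power}). This gives a positive answer to Open Problem 12. The order $1/\log\log n$ is optimal for embeddings built from subspaces (Theorem~\ref{thm:sharp}). We do not prove that it is optimal for arbitrary strings.

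Our second result shows that Hou's theorem cannot be continued to a classification. For bipartite graphs of diameter three, embeddability is already undecidable (Theorem~\ref{thm:undec}). The closest earlier result is Yashfe's theorem that limits of entropy functions cannot be recognized~\cite{yashfe}, which builds on work with K\"uhne~\cite{kuhne}. There all joint entropies are prescribed and arbitrarily slow approximation is allowed. Here only pairwise distances are prescribed, and the positive instances must meet Hutter's logarithmic error bound. Lebedeva and Petrunin~\cite{lebedeva} proved an analogous undecidability theorem for subsets of CAT(0) spaces.

The results are stated in Section~\ref{sec:main}. Section~\ref{sec:linear} turns subspaces into strings and constructs the subspaces we need. Section~\ref{sec:powers} treats powers, and Section~\ref{sec:undec} treats undecidability. Section~\ref{sec:conclusion} records what remains open. Numbers referring to~\cite{hutter} follow arXiv:2507.21988, and $\log$ has base two.

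\section{Definitions and main results}\label{sec:main}
\subsection{Information distance and scale-embeddings}
Let $K(x\mid y)$ denote conditional prefix complexity. As in~\cite{hutter,hou}, put $\dK(x,x)=0$ and
\[
 \dK(x,y)=\max\{K(x\mid y),K(y\mid x)\}+c_{\rm ref}\qquad(x\ne y),
\]
where $c_{\rm ref}\ge0$ is fixed.

Let $(X,d)$ be a finite metric space. The \emph{error} of a family of maps $\phi_s:X\to\bits^*$, indexed by the integers $s\ge1$, is
\[
 \max_{a,b\in X}\left|\dK(\phi_s(a),\phi_s(b))-s\,d(a,b)\right|.
\]
The family is a \emph{string scale-embedding} if its error is $O(\log(s+2))$. It is a \emph{sequence scale-embedding} if, in addition, the strings $\phi_s(a)$ are prefixes of one infinite sequence $\xi_a$, with nondecreasing and polynomially bounded lengths.

We use one weaker and one stronger notion. The space \emph{embeds weakly} if some family has error $o(s)$, with no restriction on the lengths of the strings. It \emph{embeds strongly} if it has both a string scale-embedding with error $O(1)$ and a sequence scale-embedding with error at most $2\log(s+2)+O(1)$ and common prefix length $O(s)$. These are the error bounds obtained in~\cite{hou} for complete bipartite graphs. The implied constants may depend on $(X,d)$.

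For subspaces $V,W$ of $\F_2^N$, put
\[
 \rho(V,W)=\dim(V+W)-\dim(V\cap W).
\]
A function on $X\times X$ is \emph{linear} if it is a finite nonnegative real combination of functions of the form $(a,b)\mapsto\rho(V_a,V_b)$. Linear functions form a convex cone, and the pullback of a linear function under any map is linear. Every linear metric embeds strongly (Lemma~\ref{lem:coding}).

\subsection{Powers of finite metrics}
Let $D\ge1$. A finite metric space $(X,d)$ is \emph{$D$-decomposable} if, for every $\Delta>0$, it has a random partition into parts of diameter at most $\Delta$ that separates each pair $x,y$ with probability at most $D\,d(x,y)/\Delta$.

\begin{theorem}\label{thm:power}
If $(X,d)$ is a finite $D$-decomposable metric space and
\[
 0<\alpha\le\frac1{50\log(4D)},
\]
then $d^\alpha$ is linear. In particular, $(X,d^\alpha)$ embeds strongly.
\end{theorem}

One can take $D=O(\log n)$ for every metric on $n\ge2$ points~\cite{bartal}. One can take $D=O(\log M)$ if every ball is covered by $M\ge2$ balls of half its radius~\cite{gupta}, and $D=O(1)$ for shortest-path metrics of weighted planar graphs~\cite{klein}. These bounds give the following corollary.

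\begin{corollary}\label{cor:power}
There is an absolute constant $c>0$ such that, for a finite metric space $(X,d)$ and $\alpha>0$, the space $(X,d^\alpha)$ embeds strongly in each of the following cases:
\begin{enumerate}
\item $|X|=n\ge4$ and $\alpha\le c/\log\log n$;
\item $d$ has doubling constant at most $M\ge4$ and $\alpha\le c/\log\log M$;
\item $d$ is a planar graph metric and $\alpha\le c$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, for every sufficiently large $n$, some metric $d$ on $n$ points has no linear power $d^\alpha$ with $\alpha>C/\log\log n$.
\end{theorem}

\subsection{Recognizing embeddable spaces}
Every finite metric with nonzero distances in $[1,2]$ is linear (Lemma~\ref{lem:clifford}). This includes every graph of diameter two. Just beyond either class, embeddability becomes undecidable.

\begin{theorem}\label{thm:undec}
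Consider either of the following classes of inputs:
\begin{enumerate}
\item finite bipartite graphs of diameter three, with the shortest-path metric;
\item finite metrics whose nonzero distances lie in $\{i+j\eta:i\in\{1,2\},\ j\in\{0,1,2,3\}\}$, where $\eta>0$ is any fixed rational number.
\end{enumerate}
No algorithm halts on all inputs in the class, accepts those that embed strongly, and rejects those that do not embed weakly. In particular, string scale-embeddability and sequence scale-embeddability are undecidable in both classes.
\end{theorem}

\section{Linear metrics}\label{sec:linear}
\subsection{From subspaces to strings}
The following argument adapts the complexity estimates in~\cite[Section 3]{hou} to arbitrary subspaces and real weights. The weights need not be computable.

\begin{lemma}\label{lem:coding}
Every linear metric on a finite set embeds strongly.
\end{lemma}
\begin{proof}
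Write $d(a,b)=\sum_{j=1}^J\lambda_j\rho(V_a^j,V_b^j)$, where $V_a^j\subseteq\F_2^{N_j}$. Choose an $N_j\times2N_j$ matrix $M_a^j$ with row space $V_a^j\oplus(V_a^j)^\perp$. It has rank $N_j$. Since $V^\perp+W^\perp=(V\cap W)^\perp$, the rows of $M_a^j$ and $M_b^j$ together have rank $N_j+\rho(V_a^j,V_b^j)$.

We build the strings in stages. At stage $t\ge1$, take $\lfloor t\lambda_j\rfloor-\lfloor(t-1)\lambda_j\rfloor$ source vectors in $\F_2^{2N_j}$ for each $j$. The segment for the point $a$ begins with a header of fixed length recording these $J$ bounded integers. It continues with the images of the source vectors under the respective matrices $M_a^j$. Let $x_a$ be the concatenation of the first $s$ segments. Its length is $O(s)$ and does not depend on $a$.

Let $I_s$ be the list of the first $s$ headers, and let $W_s$ be the concatenation of the source vectors used so far. Each $x_a$ determines $I_s$. Given $I_s$, the remaining bits of $x_b$ are a surjective linear function of $W_s$, of some rank $k$. Those of the pair $(x_a,x_b)$ have rank $k+T$, where
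\[
 T=\sum_j\lfloor s\lambda_j\rfloor\rho(V_a^j,V_b^j)=s\,d(a,b)+O(1).
\]
Both $k$ and $T$ are computable from $I_s$ and the fixed matrices.

From $x_b$ we can list the $2^T$ possible values of $x_a$, so $K(x_a\mid x_b)\le T+O(1)$. Conversely, given $I_s$, we can describe $W_s$ by $k$ bits for $x_b$, a shortest program for $x_a$ given $x_b$, and $|W_s|-k-T$ bits selecting a solution of the resulting linear system. These descriptions are prefix-free. Hence
\begin{equation}\label{eq:deficiency}
 K(W_s\mid I_s)\ge|W_s|-\Delta
\end{equation}
implies $K(x_a\mid x_b)\ge T-\Delta-O(1)$. The error is then at most $\Delta+O(1)$.

For each $s$, counting gives a choice of $W_s$ satisfying~\eqref{eq:deficiency} with $\Delta=0$. This is the string embedding. For the sequence embedding, choose the source vectors of all stages independently and uniformly. By Kraft's inequality, \eqref{eq:deficiency} with $\Delta=2\log(s+2)$ fails with probability at most $(s+2)^{-2}$. These probabilities sum to less than one, so one choice works for all $s$.
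\end{proof}

\subsection{Distances within a factor of two}
The next construction is the spinor representation of a Clifford algebra~\cite{chevalley}. Encoding a graph by commutation relations is a familiar device in quantum information. Applebaum and Arkis~\cite{applebaum} use exponentially long blocks in a similar way to realize arbitrary predicates at constant rate.

\begin{lemma}\label{lem:clifford}
Let $t>0$. Every symmetric function on a finite set that vanishes on the diagonal and has all other values in $[t,2t]$ is linear.
\end{lemma}
\begin{proof}
By convexity and scaling, it suffices to treat $d(i,j)=1+b_{ij}$ for $i\ne j$ in $\{1,\ldots,n\}$, where $b_{ij}=b_{ji}\in\{0,1\}$.

The algebra $\F_2[y_1,\ldots,y_n]/(y_1^2,\ldots,y_n^2)$ has dimension $2^n$. Consider on it the multiplication operators $y_i$ and the partial derivatives $\partial_i$. Each has square zero. Any two of them commute, except that $y_i\partial_i+\partial_iy_i=I$. The operators
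\[
 \gamma_i=y_i+\sum_{j<i}b_{ij}\partial_j
\]
therefore satisfy, for $i\ne j$,
\[
 \gamma_i^2=0,\qquad
 \gamma_i\partial_i+\partial_i\gamma_i=I,\qquad
 \gamma_i\partial_j=\partial_j\gamma_i,\qquad
 \gamma_i\gamma_j+\gamma_j\gamma_i=b_{ij}I.
\]
On any subspace invariant under $\gamma_i$ and $\partial_i$, the first two identities show that the kernel of $\gamma_i$ equals its image. The kernel thus has half the dimension of that subspace.

Put $V_i=\ker\gamma_i$, so that $\dim V_i=2^{n-1}$. If $b_{ij}=1$, the last identity gives $V_i\cap V_j=0$. If $b_{ij}=0$, then $V_i$ is invariant under $\gamma_j$ and $\partial_j$, and $\dim(V_i\cap V_j)=2^{n-2}$. In both cases $\rho(V_i,V_j)=2^{n-1}(1+b_{ij})$.
\end{proof}

\section{Powers of finite metrics}\label{sec:powers}
We first approximate $d^\alpha$ by the mean of a random ultrametric, using nested partitions with a random shift of scales as in~\cite{bartal,frt}. We then distribute the error over the levels of each ultrametric and remove it exactly with Lemma~\ref{lem:clifford}.

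\subsection{A random ultrametric}
Let $X,d,D,\alpha$ be as in Theorem~\ref{thm:power}. Put $\sigma=d^\alpha$ and $\kappa=1/40$. Then $\sigma$ is a metric, $\alpha\le1/100$, and
\begin{equation}\label{eq:kappa}
 \frac{(4D)^\alpha}{1-\alpha}\le\frac{2^{1/50}}{0.99}<1+\kappa.
\end{equation}

For each integer $k$, fix a random partition as in the definition of decomposability with $\Delta=2^k$. Use the partition with one part when $2^k$ is at least the diameter of $X$. For $\lambda>0$, let $\nu_\lambda$ be the law of the partition with $k=\lfloor\log\lambda^{1/\alpha}\rfloor$. Its parts have $\sigma$-diameter at most $\lambda$, and it separates $x,y$ with probability at most $2D(\sigma(x,y)/\lambda)^{1/\alpha}$.

Choose $\theta$ uniformly in $[0,1)$, and put $\lambda_j=2^{\theta-j}$ for $j\in\Z$. Given $\theta$, choose independent partitions with laws $\nu_{\lambda_i}$. Let $\pi_j$ be the common refinement of those with $i\le j$. Then $\pi_j$ has one part for all sufficiently small $j$ and consists of singletons for all sufficiently large $j$.

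The conditional probability that $\pi_j$ separates $x,y$ depends only on $\lambda=\lambda_j$. Call it $p_\lambda(x,y)$. Each $p_\lambda$ satisfies the triangle inequality. The diameter bound and a geometric sum give
\begin{equation}\label{eq:separation}
 p_\lambda(x,y)=1\quad\text{if }\lambda<\sigma(x,y),\qquad
 p_\lambda(x,y)\le4D\bigl(\sigma(x,y)/\lambda\bigr)^{1/\alpha}.
\end{equation}

Let $\chi_j(x,y)$ be the indicator that $\pi_j$ separates $x,y$, and define
\[
 w_j=\lambda_j\ln2,\qquad u=\sum_{j\in\Z}w_j\chi_j,\qquad e=\E u-\sigma.
\]
The random function $u$ is bounded. The function $e$ is deterministic and symmetric, and it vanishes on the diagonal.

\begin{lemma}\label{lem:error}
For all $x,x',y\in X$,
\[
 0\le e(x,y)\le\kappa\,\sigma(x,y),\qquad
 |e(x,y)-e(x',y)|\le2\kappa\,\sigma(x,x').
\]
\end{lemma}
\begin{proof}
The substitution $\lambda=2^{\theta-j}$ gives $\E u=\int_0^\infty p_\lambda\,d\lambda$. Fix $x\ne y$ and put $\lambda_*=(4D)^\alpha\sigma(x,y)$. By~\eqref{eq:separation},
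\[
 \sigma(x,y)\le\E u(x,y)\le\int_0^\infty\min\{1,(\lambda_*/\lambda)^{1/\alpha}\}\,d\lambda
 =\frac{\lambda_*}{1-\alpha}.
\]
Together with~\eqref{eq:kappa}, this proves the first assertion.

For the second, let $r=\sigma(x,x')>0$, and assume $\mu:=\sigma(x,y)\le\sigma(x',y)$. If $\mu\le r$, then $\sigma(x',y)\le2r$, so both values of $e$ lie in $[0,2\kappa r]$.

Suppose that $\mu>r$. For $\lambda<\mu$, both $p_\lambda(x,y)$ and $p_\lambda(x',y)$ equal one. For every $\lambda$, they differ by at most $p_\lambda(x,x')$. Thus
\[
 |\E u(x,y)-\E u(x',y)|\le\int_r^\infty p_\lambda(x,x')\,d\lambda=e(x,x')\le\kappa r.
\]
Concavity of $t^\alpha$ and the inequality $d(x,y)>d(x,x')$ also give
\[
 0\le\sigma(x',y)-\sigma(x,y)\le\alpha\,d(x,y)^{\alpha-1}d(x,x')\le\alpha r\le\kappa r.
\]
Adding the two estimates completes the proof.
\end{proof}

\subsection{Removing the error}
\begin{proof}[Proof of Theorem~\ref{thm:power}]
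Fix an outcome of the random choices and an ordering of $X$. Let $x_j$ denote the least element in the part of $\pi_j$ containing $x$. Put
\[
 g_j(x,y)=e(x_j,y_j)-e(x_{j-1},y_{j-1}).
\]
Only finitely many $g_j$ are nonzero, and their sum telescopes to $e$. Since $\pi_j$ refines $\pi_{j-1}$, the value $g_j(x,y)$ depends only on the parts of $\pi_j$ containing $x$ and $y$. It vanishes when these parts coincide.

The points $x_j,x_{j-1}$ lie in one part of $\pi_{j-1}$, so $\sigma(x_j,x_{j-1})\le2\lambda_j$. Applying Lemma~\ref{lem:error} in each variable gives
\[
 |g_j(x,y)|\le8\kappa\lambda_j=\lambda_j/5\le w_j/3.
\]
Consequently $w_j\chi_j-g_j$ is the pullback of a symmetric function on the parts of $\pi_j$ with zero diagonal and all other values in $[2w_j/3,4w_j/3]$. It is linear by Lemma~\ref{lem:clifford}.

In the sum
\[
 u-e=\sum_j(w_j\chi_j-g_j),
\]
the terms vanish for sufficiently small $j$. The terms with sufficiently large $j$ add up to a finite multiple of the discrete metric. Hence $u-e$ is linear for every outcome.

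A convex subset of a finite-dimensional space, closed or not, contains the mean of every bounded random vector with values in it. Therefore $\sigma=\E(u-e)$ is linear. Lemma~\ref{lem:coding} gives the embeddings.
\end{proof}

\subsection{Optimality for linear metrics}
We use two published results. First, let $\mathcal O=\F_2[[t]]$. The Bruhat--Tits building of $\GL_N$ over $\F_2((t))$, which is the product of the building of $\mathrm{SL}_N$ with a line, is a complete CAT(0) space whose points include the $\mathcal O$-lattices. For every basis $b_1,\ldots,b_N$, the map $k\mapsto\bigoplus_it^{k_i}\mathcal Ob_i$ is an isometric embedding of $(\Z^N,\|\cdot\|_2)$ into it; see~\cite[Section 6.9 and Chapter 11]{abramenko}.

Second, Eskenazis, Mendel and Naor~\cite[Theorem 5]{emn} proved that, for even $m$, every map $f$ from $\Z_{2m}^k$ to a complete CAT(0) space $Y$ satisfies
\begin{equation}\label{eq:cotype}
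 \sum_{i=1}^k\E\,d_Y\bigl(f(x+me_i),f(x)\bigr)^2
 \le(4\sqrt k+m)^2\,\E\,d_Y\bigl(f(x+\epsilon),f(x)\bigr)^2.
\end{equation}
Here $x\in\Z_{2m}^k$ and $\epsilon\in\{-1,1\}^k$ are independent and uniform.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Send a subspace $V\subseteq\F_2^N$ to its preimage under $\mathcal O^N\to\F_2^N$. Any two subspaces $V,W$ are coordinate subspaces for a common basis. In that basis, their lattices have exponent vectors in $\{0,1\}^N$ differing in $\rho(V,W)$ places. Their distance is therefore $\sqrt{\rho(V,W)}$. Rescalings and finite $\ell_2$-products of complete CAT(0) spaces are again such spaces. Thus the square root of every linear metric embeds isometrically in a complete CAT(0) space.

Let $m$ be even, put $k=m^2$, and let $d$ be the maximum of the cyclic coordinate distances on $\Z_{2m}^k$. If $d^\alpha$ is linear, then~\eqref{eq:cotype} gives $km^\alpha\le25m^2$. Hence $\alpha\le\log25/\log m$.

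Given a large $n$, choose the largest even $m$ with $(2m)^{m^2}\le n$, and extend $d$ to a metric on $n$ points. Linearity passes to subsets, and $\log m\ge\frac13\log\log n$ for large $n$.
\end{proof}

\section{Undecidability}\label{sec:undec}
The proof of Theorem~\ref{thm:undec} has four steps. We first extract an entropy function from a weak embedding. We then encode configurations of points and lines by graphs. Next we relate certain configurations to groups. Finally, we reduce from a word problem.

A function $h$ on the subsets of a finite set is \emph{almost entropic} if it is a pointwise limit of nonnegative multiples of joint entropy functions $A\mapsto H(Y_A)$. Such a function is monotone and submodular, and we call its values \emph{ranks}. We write unions of sets and elements by juxtaposition, and put $h(A\mid B)=h(AB)-h(B)$. The set $B$ \emph{determines} $A$ if $h(A\mid B)=0$.

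\subsection{Limits of conditional complexities}
Let $\phi_s$ be a weak embedding of a finite metric space $(X,d)$. For $A,B\subseteq X$ with $B\ne\emptyset$, the conditional complexity of the tuple $\phi_s(A)$ given $\phi_s(B)$ is $O(s)$. Pass to a subsequence of scales on which all limits
\[
 \delta(A\mid B)=\lim K(\phi_s(A)\mid\phi_s(B))/s
\]
exist. The conditional chain rule~\cite[Section 4.7]{shen} states that
\[
 K(x,y\mid z)=K(x\mid z)+K(y\mid z,x,K(x\mid z))+O(1).
\]
In our situation the number $K(x\mid z)$ costs $O(\log s)$ bits, however long the strings are. Hence $\delta(AA'\mid B)=\delta(A\mid B)+\delta(A'\mid AB)$. Enlarging the condition cannot increase $\delta$. With $\Phi(B)=-\delta(X\mid B)$, we obtain
\begin{equation}\label{eq:potential}
 \delta(A\mid B)=\Phi(AB)-\Phi(B),\qquad
 d(a,b)=\Phi(ab)-\min\{\Phi(a),\Phi(b)\}.
\end{equation}

Say that $x$ is \emph{between} $a$ and $b$ if $d(a,x)+d(x,b)=d(a,b)$. The first part of the next lemma is a conditional form of an argument in~\cite{hammer}. The second is a limiting form of Hou's interval estimate~\cite[Section 5.2]{hou}.

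\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item For every nonempty $B\subseteq X$, the function $A\mapsto\delta(A\mid B)$ is almost entropic.
\item If $x$ is between $a$ and $b$, then $\delta(x\mid ab)=0$ and $\delta(ab\mid x)=\delta(a\mid x)+\delta(b\mid x)$. Moreover, $\Phi(x)$ lies in the closed interval with endpoints $\Phi(a),\Phi(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $s$, put $z=\phi_s(B)$, and let $k(I\mid J)=K(\phi_s(I)\mid\phi_s(J),z)$ for $I,J\subseteq X$. Consider the set $\mathcal T$ of tuples $(y_a)_{a\in X}$ satisfying $K(y_I\mid y_J,z)\le k(I\mid J)$ for all $I,J$. It is finite, contains $\phi_s(X)$, and can be enumerated from $z$ and $O(\log s)$ further bits. Thus $\log|\mathcal T|\ge k(X\mid\emptyset)-O(\log s)$.

For $Y$ uniform on $\mathcal T$, Kraft's inequality gives $H(Y_I)\le k(I\mid\emptyset)$ and $H(Y\mid Y_I)\le k(X\mid I)$. By the chain rule,
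\[
 H(Y_I)\ge\log|\mathcal T|-k(X\mid I)\ge k(I\mid\emptyset)-O(\log s).
\]
Dividing by $s$ proves the first part.

For the second, assume $\Phi(a)\le\Phi(b)$. Then
\[
 d(a,b)=\delta(b\mid a)\le\delta(xb\mid a)=\delta(x\mid a)+\delta(b\mid ax)
 \le\delta(x\mid a)+\delta(b\mid x)\le d(a,x)+d(x,b).
\]
All three inequalities are equalities. The first gives $\delta(x\mid ab)=0$, and the second gives the asserted additivity. By~\eqref{eq:potential}, the third gives $\Phi(a)\le\Phi(x)\le\Phi(b)$.
\end{proof}

\subsection{From configurations to metrics}
A \emph{configuration} $\cC$ consists of a finite set $\cP$ of points and at least two subsets of $\cP$, called lines. Each line has at least three points, each point lies on a line, and no line contains another. A \emph{realization} of $\cC$ is an almost entropic function $h$ on the subsets of $\cP$ such that
\[
 h(p)=1,\qquad h(pq)=2,\qquad h(L)=2,\qquad h(Lp')=h(\cP)=3
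\]
for all points $p\ne q$, all lines $L$ and all points $p'\notin L$. It is \emph{linear} if $h(A)=N^{-1}\dim\sum_{p\in A}U_p$ for some $N$ and some subspaces $U_p$ of a finite vector space over $\F_2$.

Order the points and lines by incidence, and add a least element $o$ and a greatest element $\tau$. Give $o$, the points, the lines and $\tau$ the levels $r=0,1,2,3$. Let $G=G(\cC)$ be the graph joining comparable elements on consecutive levels. It is bipartite. The distance between comparable elements is the difference of their levels. Two points, or two lines, have distance two, and a nonincident point and line have distance three. Thus $G$ has diameter three.

We also define a metric $d_\eta$ on two copies $S,S^-$ of each vertex $S$ of $G$. For distinct $x,y$, let $d_0(x,y)=1$ if they are copies of distinct comparable vertices, and let $d_0(x,y)=2$ otherwise. Put $\iota(S)=S$ and $\iota(S^-)=o$, and set
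\[
 d_\eta(x,y)=d_0(x,y)+\eta\,d_G(\iota(x),\iota(y))\qquad(x\ne y).
\]
This metric belongs to the second class in Theorem~\ref{thm:undec}.

\begin{lemma}\label{lem:encode}
If $\cC$ has a linear realization, then $d_G$ and $d_\eta$ embed strongly. If either metric embeds weakly, then $\cC$ has a realization.
\end{lemma}
\begin{proof}
Given a linear realization, assign to each vertex $S$ the sum $U_S$ of the subspaces of the points at or below it. Two distinct lines span $U_\tau$, since one has a point outside the other. The list of distances above now gives $\rho(U_S,U_T)=N\,d_G(S,T)$. Hence $d_G$ is linear, and so is $d_\eta$ by Lemma~\ref{lem:clifford}. Both embed strongly by Lemma~\ref{lem:coding}.

Suppose that $d_G$ embeds weakly. Choose three points of a line $L$. Both $o$ and $L$ are between each two of them. By Lemma~\ref{lem:limit}, both $\Phi(o)$ and $\Phi(L)$ equal the median of the three values of $\Phi$. Since $\tau$ is between two lines, $\Phi(\tau)=\Phi(o)$. Every vertex is between $o$ and $\tau$, so $\Phi$ is constant on the vertices.

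It follows from~\eqref{eq:potential} that $h(A)=\delta(A\mid o)$ gives each vertex $S$ rank $r(S)$. If $S<T$, then $S$ is between $o$ and $T$, so $T$ determines $S$. The vertex $o$ is between any two points, and between any nonincident point and line. The ranks of these pairs are therefore $2$ and $3$, respectively. In particular, a line vertex and the set of its points determine each other. The restriction of $h$ to $\cP$ is a realization.

Suppose next that $d_\eta$ embeds weakly. Its definition gives the following relations.
\begin{enumerate}
\item[(a)] If $S<T$, then $S$ and $S^-$ are between $T$ and $T^-$.
\item[(b)] Let $S,T$ be incomparable, and let $M$ be comparable to both and between them in $G$. Then $M$ is between $S,T$, and $M^-$ is between $S^-,T^-$.
\item[(c)] For distinct points $p,q$, the element $o$ is between $p^-$ and $q^-$.
\end{enumerate}
By (b), the median argument applies in each copy. It gives $\Phi(\tau)=\Phi(o)$ and $\Phi(\tau^-)=\Phi(o^-)$. By (b) and (c), it also gives $\Phi(o)=\Phi(o^-)$. Now (a), with $T=\tau$, shows that $\Phi$ has a constant value $\Phi_0$ on all elements.

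Put $F_S=\{S,S^-\}$. By~\eqref{eq:potential}, $\Phi(F_S)=\Phi_0+2+\eta r(S)$. By (a), $\delta(F_S\mid F_T)=0$ whenever $S\le T$. Hence $\delta(F_S\mid F_o)=\eta r(S)$. By (b), we have $\delta(F_L\mid F_pF_q)=0$ for distinct $p,q\in L$, and $\delta(F_\tau\mid F_LF_p)=0$ for $p\notin L$. Thus
\[
 h(A)=\eta^{-1}\,\delta\Bigl(\bigcup_{p\in A}F_p\Bigm|F_o\Bigr)
\]
has the required values on points, collinear pairs, lines, sets $Lp$ and $\cP$. For a noncollinear pair $p,q$, choose a line $L$ through $q$. Then $h(p\mid q)\ge h(p\mid L)=1$, so $h(pq)=2$ as well.
\end{proof}

\subsection{Configurations associated with groups}
Let $A$ be a finite alphabet with an involution $a\mapsto a^{-1}$ and a letter $1=1^{-1}$. Let $R\subseteq A^3$ contain all triples $(a,a^{-1},1)$, and suppose it is closed under cyclic shifts and under $(a,b,c)\mapsto(c^{-1},b^{-1},a^{-1})$. Let $\langle A\mid R\rangle$ be the group generated by $A$ in which $1$ and the words $abc$, for $(a,b,c)\in R$, are declared trivial.

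We use the partial Dowling geometry of~\cite{kuhne}. The configuration $\cC(A,R)$ has points $e_1,e_2,e_3$ and $a_{12},a_{23},a_{31}$ for $a\in A$. Write $a_{ji}=(a^{-1})_{ij}$. Its lines are the three \emph{sides} $\{e_i,e_j\}\cup\{a_{ij}:a\in A\}$ and the sets $\{a_{12},b_{23},c_{31}\}$ for $(a,b,c)\in R$. By the symmetries of $R$, the set $\{a_{ij},b_{jk},c_{ki}\}$ is then a line for every ordering $i,j,k$ of $1,2,3$.

\begin{lemma}\label{lem:matrices}
Let $F$ be a finite field of characteristic two. Suppose that matrices $M_a\in\GL_N(F)$ define a representation of $\langle A\mid R\rangle$, and that $M_a-M_b$ is invertible for all distinct letters $a,b$. Then $\cC(A,R)$ has a linear realization.
\end{lemma}
\begin{proof}
Assign to $e_i$ the $i$th summand of $(F^N)^3$. Assign to $a_{ij}$ the vectors with an arbitrary row $m$ in position $i$, the row $mM_a$ in position $j$, and zero in the third position.

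Any two points of a side span the two corresponding summands. Together with any point off that side, they span the whole space. In particular, any two points span dimension $2N$ over $F$. The points of a line $\{a_{12},b_{23},c_{31}\}$ also span dimension $2N$, because $M_aM_bM_c=I$ and the characteristic is two. A point outside such a line shares a side with one of its points. These two span the side, and another point of the line completes the whole space. Finally, regard all the subspaces as spaces over $\F_2$.
\end{proof}

For the converse we need two extension properties of an almost entropic function $h$. The extensions are again almost entropic.
\begin{itemize}
\item \emph{Copy lemma}~\cite[Lemma 16]{yashfe}. For disjoint sets $B,C$, one can add a copy $C'$ of $C$ such that corresponding subsets of $BC'$ and $BC$ have equal ranks, and $C'$ is independent of the original ground set given $B$.
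\item \emph{Ahlswede--K\"orner lemma}~\cite{mmrv,bamiloshin}. For sets $U,V,Z$, one can add an element $y$ determined by $UV$ such that $h(S\mid y)=h(S\mid Z)$ for $S=U,V,UV$.
\end{itemize}
Submodularity shows that, if $U$ and $V$ each determine $Y$, then
\begin{equation}\label{eq:meet}
 h(Y)\le h(U)+h(V)-h(UV).
\end{equation}
These facts give the \emph{three-line property}: if $U,V,Z$ have rank two, their pairwise unions have rank three, and their union has rank four, then some extension contains an element of rank one determined by each of them. Indeed, the element $y$ above has $h(y)=h(UV)-h(UV\mid Z)=1$ and $h(Uy)=h(Vy)=2$. Applying~\eqref{eq:meet} to $UZ$ and $VZ$ then gives $h(Zy)\le2$.

The next lemma is essentially due to Yashfe~\cite{yashfe}. We give a proof for the form used here.

\begin{lemma}\label{lem:action}
If $\cC(A,R)$ has a realization, then distinct letters represent distinct elements of $\langle A\mid R\rangle$.
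\end{lemma}
\begin{proof}
We construct an action of the group. Throughout, $i,j,k$ are distinct, and elements that determine each other are identified.

Add a copy $z_1,z_2,z_3$ of $e_1,e_2,e_3$ over the line $\{1_{12},1_{23},1_{31}\}$. The total rank becomes four, and $h(z_i\mid\cP)=1$. Any two of $z_i,z_j,1_{ij}$ determine the third. Put $\Lambda_i=\{e_i,z_i\}$. Then $\Lambda_i$ has rank two, $\Lambda_i\Lambda_j$ has rank three, and $\Lambda_1\Lambda_2\Lambda_3$ has rank four.

In any further extension, call $x$ an \emph{$i$-point} if $h(x)=1$, $\Lambda_i$ determines $x$, and $h(xe_i)=2$. Then $xe_i$ determines $z_i$, so $h(x\mid\cP)=1$. For an $i$-point $x$, the set $xa_{ij}$ has rank two, and $xa_{ij}e_j$ and $\Lambda_i\Lambda_j$ determine each other. By~\eqref{eq:meet}, at most one element of rank one is determined by both $xa_{ij}$ and $\Lambda_j$. When it exists, denote it by $x\cdot a_{ij}$. It is a $j$-point, since $xa_{ij}$ is independent of $e_j$.

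\emph{Composition.} Suppose that $(a,b,c^{-1})\in R$ and $y=x\cdot a_{ij}$. We claim that
\begin{equation}\label{eq:compose}
 y\cdot b_{jk}=x\cdot c_{ik}
\end{equation}
whenever either side exists. Let $t$ be such a side. The set $\Pi=xa_{ij}b_{jk}c_{ik}$ has rank three and determines $y$ and $t$, while $\Pi e_k$ has rank four. Applying~\eqref{eq:meet} to $\Pi$ and $\Lambda_i\Lambda_k$ gives $h(xc_{ik}t)\le2$. Applying it to $\Pi$ and $\Lambda_j\Lambda_k$ gives $h(yb_{jk}t)\le2$. Thus both $xc_{ik}$ and $yb_{jk}$ determine $t$, which proves~\eqref{eq:compose}.

\emph{Existence.} A \emph{triangle} is a triple $P=(P_1,P_2,P_3)$ in which $P_i$ is an $i$-point and $P_j=P_i\cdot1_{ij}$. For example, $z=(z_1,z_2,z_3)$ is a triangle. Fix a triangle $P$, a letter $a$ and an index $j$. Consider
\[
 U=P_ia_{ij},\qquad V=P_ka_{kj},\qquad Z=\Lambda_j.
\]
Each has rank two, $h(UZ)=h(VZ)=3$, and $h(UVZ)=4$. The set $P_i1_{ik}a_{kj}$ determines $UV$, so $h(UV)\le3$. Submodularity gives $h(UV)\ge h(UVZ)+h(U)-h(UZ)=3$. By the three-line property, an extension contains
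\[
 Q_j=P_i\cdot a_{ij}=P_k\cdot a_{kj}.
\]
Do this for $j=1,2,3$. Equation~\eqref{eq:compose}, with $b=1$ and $c=a$, shows that $Pa:=(Q_1,Q_2,Q_3)$ is a triangle.

Through a countable chain of extensions, we can define $Pa$ for every triangle obtained from $z$ in finitely many such steps. We have $P1=P$, and~\eqref{eq:compose} gives $(Pa)b=Pc$ whenever $(a,b,c^{-1})\in R$. Hence $\langle A\mid R\rangle$ acts on these triangles.

\emph{Separation.} Suppose that distinct letters $u,v$ are equal in the group, and put $Q=zu=zv$. The set $z_1\Lambda_2$ determines $1_{12}$ and then $e_1$, so it has rank three. Thus $h(z_1Q_2)=2$. Each of $z_1u_{12}$ and $z_1v_{12}$ has rank two and determines $z_1Q_2$, and so is determined by it. This gives $h(z_1u_{12}v_{12})=2$. However, $h(u_{12}v_{12})=2$ and $h(z_1\mid\cP)=1$ give rank three, a contradiction.
\end{proof}

\subsection{The reduction}
Gurevich and Lewis~\cite{gurevich} proved an inseparability theorem that implies the following statement. Given finitely many semigroup equations and one further equation, no algorithm separates the case where the further equation follows in all semigroups from the case where it fails in some finite semigroup satisfying the given equations.

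We transfer this statement to groups by means of Steinberg relations. Compare the finite presentations in~\cite{krstic}.

\begin{lemma}\label{lem:groups}
No algorithm, given a finite presentation of a group $\Gamma$ and a generator $w$, separates the following two cases:
\begin{enumerate}
\item $w=1$ in $\Gamma$;
\item for some $N\ge1$, there is a homomorphism $\psi:\Gamma\to\GL_N(\F_2)$ such that $\psi(w)-I$ is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with an instance of the semigroup problem. Adjoin an identity letter $1$ and introduce letters for all subwords. We may then assume that the given equations have the form $ab=c$ for letters $a,b,c$ and include $a1=1a=a$. The further equation becomes $u=v$ for two letters.

Write $[g,g']=gg'g^{-1}g'^{-1}$. Define $\Gamma_0$ by generators $x_{ij}(a)$ and $f_i$, for distinct $i,j\in\{1,2,3,4\}$, and relations
\begin{align}
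 [x_{ij}(a),x_{kl}(b)]&=1&&(j\ne k,\ i\ne l),\label{eq:st1}\\
 [x_{ij}(a),x_{jk}(b)]&=x_{ik}(c)&&(i\ne k,\ ab=c\text{ a given equation}),\label{eq:st2}\\
 [f_i,x_{kl}(b)]&=1&&(i\ne k),\label{eq:st3}\\
 [f_i,x_{ij}(1)]&=f_j.\label{eq:st4}
\end{align}
Call any quadruple $f$ in $\Gamma_0$ \emph{admissible} if it satisfies~\eqref{eq:st3} and~\eqref{eq:st4}.

We use one commutator identity. Suppose that $x$ commutes with $z$, and that $q=[y,z]$ commutes with $z$ and with $p=[x,y]$. Then $xqx^{-1}=[py,z]=[p,z]q$, so
\begin{equation}\label{eq:commutator}
 [x,[y,z]]=[[x,y],z].
\end{equation}

Let $f$ be admissible, and let $i,j,k$ be distinct. Applying~\eqref{eq:commutator} to $f_i,x_{ik}(1),x_{kj}(a)$ shows that
\[
 (fa)_j:=[f_i,x_{ij}(a)]
\]
does not depend on $i\ne j$. This element commutes with every $x_{kl}(b)$ for which $k\ne j$. To see this, choose $i\notin\{j,k,l\}$ and use~\eqref{eq:st1} and~\eqref{eq:st3}. For a given equation $ab=c$, we may therefore apply~\eqref{eq:commutator} to $f_i,x_{ij}(a),x_{jk}(b)$. It yields
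\[
 (fc)_k=[(fa)_j,x_{jk}(b)].
\]
Taking $b=1$ shows that $fa$ is admissible, and in general we obtain $(fa)b=fc$. Thus the presented monoid acts on admissible quadruples. If $u=v$ follows from the given equations, then
\[
 g=[f_1,x_{12}(u)]\,[f_1,x_{12}(v)]^{-1},
\]
formed with the generator $f_1$, is trivial in $\Gamma_0$.

Suppose instead that $u\ne v$ in a finite monoid $M$ satisfying the equations. Use matrices over $\F_2[M]$ with indices $0,\ldots,4$. The assignments $x_{ij}(a)\mapsto I+aE_{ij}$ and $f_i\mapsto I+E_{0i}$ satisfy all four families of relations. They send $g$ to $I+(u+v)E_{02}$. Hence $g$ has order two in a finite quotient of $\Gamma_0$.

Obtain $\Gamma$ by adding generators $y,w$ and the relation $w=[g,y]$. If $g=1$, then $w=1$. If $g$ has order two in a finite quotient, take the regular representation of that quotient over $\F_2$. There $g$ is a direct sum of $2\times2$ swaps. Let $y$ act on each block by an element of order three in $\GL_2(\F_2)\cong S_3$. Then $w$ acts as $y^{-2}=y$, which fixes no nonzero vector. A separating algorithm would therefore contradict the theorem of Gurevich and Lewis.
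\end{proof}

It remains to make all the differences in Lemma~\ref{lem:matrices} invertible. As in~\cite{kuhne}, we use generic scalars. A triangulation provides enough of them.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $\Gamma,w$ be an instance of Lemma~\ref{lem:groups}. Subdivide the presentation complex barycentrically twice. The result is a finite simplicial complex with fundamental group $\Gamma$. The loop $w$ becomes a cycle $p,p',q,q'$ in which $p$ and $q$ are not adjacent. Add two edges $u,v$ from $p$ to $q$. Attach a triangle on $p,p',q$ using $u$, and one on $p,q',q$ using $v$. The fundamental group is unchanged, and the loop $uv^{-1}$ represents $w$.

Let $A$ consist of $1$ and the oriented edges, with reversal as the involution. Let $R$ consist of the cyclic shifts of the triples $(a,a^{-1},1)$, together with the boundaries of the triangles, read from every vertex in both directions. The configuration $\cC=\cC(A,R)$ and its metrics $d_G,d_\eta$ are computable from the instance.

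If $w=1$, then $uv^{-1}$ is null-homotopic, and so $u=v$ in $\langle A\mid R\rangle$. By Lemma~\ref{lem:action}, $\cC$ has no realization. By Lemma~\ref{lem:encode}, neither metric embeds weakly.

Suppose that $\psi(w)-I$ is invertible for some $\psi:\Gamma\to\GL_N(\F_2)$. Collapsing a spanning tree assigns an element of $\Gamma$, and hence a matrix $\psi_a$, to each oriented edge $a$. With $\psi_1=I$, these matrices satisfy $R$. The product $\psi_u\psi_v^{-1}$ is conjugate to $\psi(w)$, so $\psi_u-\psi_v$ is invertible.

Introduce an indeterminate $t_x$ for each vertex $x$. Put $m_a=t_y/t_x$ for an edge $a$ from $x$ to $y$, and put $m_1=1$. The matrices $M_a=m_a\psi_a$ still satisfy $R$. If $m_a\ne m_b$, then $\det(M_a-M_b)$ is $m_b^N$ times a nonzero polynomial in the nonconstant monomial $m_a/m_b$. It is therefore a nonzero Laurent polynomial. The only pairs of distinct letters with equal monomials are $\{u,v\}$ and $\{u^{-1},v^{-1}\}$, and for these the difference is already invertible.

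In a sufficiently large finite field of characteristic two, choose nonzero values of the $t_x$ at which none of these determinants vanishes. Lemma~\ref{lem:matrices} gives a linear realization of $\cC$. By Lemma~\ref{lem:encode}, both metrics embed strongly. An algorithm as in the theorem, for either class, would thus separate the two cases of Lemma~\ref{lem:groups}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
Every metric on $n$ points scale-embeds into information distance after it is raised to a power of order $1/\log\log n$. Without this flattening, the embeddable spaces have no decidable description, even among bipartite graphs of diameter three. In particular, neither a finite list of forbidden subspaces nor Hutter's linear programming test characterizes them.

We have not determined whether one positive exponent works for all finite metrics. By Theorem~\ref{thm:sharp}, linear metrics cannot provide such an exponent.

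\end{document}
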